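# A Short Proof of the Minimax Rates for Non-Log-Concave Sampling and Log-Partition Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs distribution and its log-partition function can only be recovered approximately from finitely many values of the log-density. Holzmüller and Bach (2025) determined the best worst-case errors for log-densities on $[0,1]^d$ with $m$ derivatives bounded by $B$. With $n$ deterministic evaluations, the error is of order $Bn^{-m/d}$, truncated at one for the total variation and 1-Wasserstein distances. We give a short, self-contained proof of this theorem for all $n$ and $B$, with adaptive or non-adaptive evaluations. Wherever a log-density vanishes, the normalized density equals the reciprocal of the partition function. As a result, all four lower bounds follow from one cutoff function and one application of Jensen's inequality, with constants independent of the dimension. We also recover the known bounds for stochastic evaluation points and confirm a conjectured rate for log-partition estimation.

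## 1 Introduction

In Bayesian inference and statistical physics, a distribution is often available only through evaluations of its unnormalized log-density. One then wants to draw samples or to compute the normalization constant. We work in the setting of Holzmüller and Bach (2025).

**Definition 1 (Sampling and log-partition problems).** Let $\mathcal X=[0,1]^d$. For bounded measurable $f:\mathcal X\to\mathbb R$, put
$$L_f=\log\int_{\mathcal X}e^{f(x)}\,dx,\qquad p_f=e^{f-L_f},$$
and let $P_f$ be the distribution with density $p_f$. The *log-partition problem* asks for $L_f$, and the *sampling problem* asks for samples from $P_f$. In particular, $L_0=0$ and $P_0$ is uniform.

**Definition 2 (Function class and notation).** For integers $d,m,n\ge1$ and $B>0$, let
$$\mathcal F=\{f\in C^m(\mathcal X):\|f\|_{C^m}\le B\},\qquad \|f\|_{C^m}=\max_{|\alpha|\le m}\|\partial_\alpha f\|_\infty,\qquad r=Bn^{-m/d},$$
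where $|\alpha|=\alpha_1+\dots+\alpha_d$. The symbols $O,\Omega,\Theta$ denote bounds valid for **all** $n$ and $B$, with constants depending only on $m$ and $d$. We write $H=\{x\in\mathcal X:x_1\ge1/2\}$ for the right half of the cube, and $\operatorname{dist}$ for distance in the maximum norm.

For integration or uniform approximation, the dependence on $B$ follows by scaling. This fails for $L_f$ and $P_f$. A lower bound has to survive both exponentiation and normalization, uniformly in $B$. For the Wasserstein distance, it must also show that mass travels a distance of order one.

### 1.1 Contribution

1. We reprove the main information-based complexity theorem of Holzmüller and Bach (2025, Section 2.1) at full strength (Theorem 6). The simplification is Lemma 5. We perturb the zero function only on the left half of the cube and measure the effect only on the right half. There the density is the constant $e^{-L_f}$, so every distance is bounded below by an increasing function of $L_f$. Jensen's inequality $L_f\ge\int f$ then removes the exponential.
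2. We use no external approximation or complexity theorem. The two facts about smooth functions that we need, Lemmas 3 and 4, are proved in a paragraph each. Our lower bounds have constants depending only on $m$. The constants in the original proof decay exponentially in $d$ for log-partition estimation, total variation and Wasserstein distance.
3. As a supplement, we derive the authors' minimax bounds for stochastic evaluation points from the same lemmas (Theorem 7). We also prove their conjectured log-partition rate for $r\le1$ (Proposition 8). The main theorem does not depend on this part.

### 1.2 Related Work

The only earlier proof of Theorem 6 that we know is that of Holzmüller and Bach (2025). Their upper bounds combine the approximation rates of Novak (1988) with the stability of $L_f$ and $P_f$ under uniform perturbations, and we keep this reduction. Their lower bounds take eleven steps and four auxiliary lemmas. For sampling, they place two families of bumps in opposite thirds of the cube, arranged to have equal partition functions, and estimate the integrals of the exponentiated bumps. Table 1 shows what replaces these ingredients.

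The tools for handling smooth functions are classical. Lower bounds from a function that vanishes at all queries go back to Bakhvalov (1959). Returning an arbitrary function consistent with the data is a standard device (Traub et al., 1988). Lemma 4 is the usual smooth cutoff, and its combination with a volume estimate is borrowed from the work of Hinrichs et al. (2014, 2017) on integration. Lemma 3 is a standard estimate for functions with many zeros; Krieg (2019) uses a similar recursion over derivatives and obtains better constants. The proof of Proposition 8 adapts Bakhvalov's averaging argument. Ge et al. (2020) use a related construction with two types of cells for log-concave normalization constants.

Other query bounds concern different classes or error criteria. Mathé and Novak (2007) study integration against unnormalized densities of bounded variability. He and Zhang (2025) consider non-log-concave sampling on $\mathbb R^d$ under smoothness and moment conditions, and Chewi and Wibisono (2026) measure the error in Fisher information.

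Section 2 states the results, and Section 3 concludes. Appendix A contains the proofs in the same order, with the entire proof of the main theorem in Appendix A.1.

## 2 Information-based Complexity

The targets are $S_L(f)=L_f$ and $S_{\rm samp}(f)=P_f$. For the first, the error is $D_{\rm abs}(a,b)=|a-b|$. For the second, we use
$$D_{\text{sup-log}}(P,Q)=\Big\|\log\frac{dP}{dQ}\Big\|_\infty,\qquad D_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|,\qquad W_1(P,Q)=\inf_{X\sim P,\,Y\sim Q}\mathbb E\|X-Y\|_2 .$$
The sup-log distance is infinite unless $P$ and $Q$ are mutually absolutely continuous. All four distances are symmetric and satisfy the triangle inequality.

### 2.1 Deterministic Evaluation Points

An algorithm is a map $\tilde S(f)=\phi(f(x^{(1)}),\dots,f(x^{(n)}))$, where $\phi$ is arbitrary and returns a number or a distribution. It is *non-adaptive* if the points are fixed, and *adaptive* if each point may depend on the earlier values. The minimax error is
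$$e_n(S,D)=\inf_{\tilde S\text{ non-adaptive}}\ \sup_{f\in\mathcal F}D(S(f),\tilde S(f)).$$
Allowing adaptive algorithms defines $e_n^{\rm ad}(S,D)\le e_n(S,D)$.

The upper bounds come from the following estimate.

**Lemma 3 (Zeros on a grid).** *Let $k\ge1$ be an integer. If $u\in C^m(\mathcal X)$ vanishes on $G_k=\{0,\frac1k,\dots,\frac{k-1}k\}^d$, then $\|u\|_\infty\le(dm/k)^m\|u\|_{C^m}$.*

For the lower bounds, we need a function that vanishes on a prescribed set.

**Lemma 4 (Cutoff).** *There is $\kappa\in(0,1]$, depending only on $m$, with the following property. For every nonempty $E\subseteq\mathbb R^d$ and $h\in(0,1]$, some nonnegative $f\in\mathcal F$ vanishes with its derivatives on $E\cap\mathcal X$ and satisfies*
$$f(x)=\kappa Bh^m\qquad\text{whenever }\operatorname{dist}(x,E)>2h .$$

The next lemma turns a lower bound on an ordinary integral into all four required separations.

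**Lemma 5 (The flat half).** *If $f\ge0$ is bounded, measurable and zero on $H$, then*
$$D_{\text{sup-log}}(P_f,P_0)\ge L_f\ge\int_{\mathcal X}f,\qquad D_{\rm TV}(P_f,P_0)\ge\frac{1-e^{-L_f}}2,\qquad W_1(P_f,P_0)\ge\frac{1-e^{-L_f}}8 .$$

Applying it to the cutoff for the union of $H$ and the queried points gives the lower bounds in the main theorem.

**Theorem 6 (Rates for deterministic evaluation points; Holzmüller and Bach, 2025).** *The minimax errors satisfy*
$$\begin{aligned}
e_n(S_L,D_{\rm abs})&=\Theta(Bn^{-m/d}), & e_n(S_{\rm samp},D_{\rm TV})&=\Theta(\min\{1,Bn^{-m/d}\}),\\
e_n(S_{\rm samp},D_{\text{sup-log}})&=\Theta(Bn^{-m/d}),\qquad & e_n(S_{\rm samp},W_1)&=\Theta(\min\{1,Bn^{-m/d}\}).
\end{aligned}$$
*All four statements also hold for $e_n^{\rm ad}$.*

Lemmas 3–5 and Theorem 6 are proved in Appendix A.1.

| Task | Original proof | Present proof |
|---|---|---|
| Approximating $f$ | Cited theorem | Mean value theorem |
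| Avoiding the queries | Two cube packings and two sums of bumps | One cutoff |
| Normalization | Matching two partition functions | Comparison with $L_0=0$ |
| Log-partition lower bound | Exponentiated bump integral and a lemma on $\log(1+c(e^t-1))$ | Jensen's inequality |
| Wasserstein lower bound | Separate numerator and denominator estimates, then a lemma on ratios | Integrating against a constant density |

*Table 1: Ingredients of the two proofs of Theorem 6.*

### 2.2 Stochastic Evaluation Points

Now let the at most $n$ adaptive queries and the output depend measurably on a random seed. For log-partition estimation, let $\sigma_n$ be the minimax expected absolute error. A sampler returns one point of $\mathcal X$, and its error is the distance $D$ between $P_f$ and the unconditional law of that point. Let $e_n^{\rm st}(D)$ be the corresponding minimax error.

**Theorem 7 (Bounds for stochastic evaluation points; Holzmüller and Bach, 2025).** *For a sufficiently large $C=C_{m,d}$:*

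- *(a) $\sigma_n\le O(\min\{r,\,e^{Cr}rn^{-1/2}\})$.*
- *(b) $e_n^{\rm st}(D_{\text{sup-log}})\le O(r)$. If $Cr\le1$, then $e_n^{\rm st}(D_{\text{sup-log}})\le O((Cr)^{n/2+1})$.*
- *(c) $\sigma_n\ge\Omega(r)-d\log(1+3B)$.*
- *(d) If $r\ge C(1+\log n)$, then $e_n^{\rm st}(D_{\text{sup-log}})\ge\Omega(r)$, and both $e_n^{\rm st}(D_{\rm TV})$ and $e_n^{\rm st}(W_1)$ are $\Omega(1)$.*

The algorithms for (a) and (b) are those of the original authors, and we include them for completeness. Part (d) follows their idea of hiding a single bump. The same bump also gives (c), which they deduce from a lower bound for stochastic optimization.

They further conjecture that the rate $rn^{-1/2}$ in (a) is optimal. The following bound confirms this for $r\le1$.

**Proposition 8 (Lower bound in the quadrature regime).** *We have $\sigma_n\ge\Omega(\min\{1,r\}\,n^{-1/2})$. Hence $\sigma_n=\Theta(Bn^{-1/2-m/d})$ whenever $Bn^{-m/d}\le1$.*

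Both results are proved in Appendix A.2.

## 3 Conclusion

The deterministic lower bounds for sampling and log-partition estimation have a common cause. An algorithm can miss a nonnegative perturbation whose integral is of order $Bn^{-m/d}$. This perturbation raises the log-partition function by at least its integral, which lowers the density uniformly on the untouched half of the cube. Our arguments only count evaluations. They do not address the question of Holzmüller and Bach (2025) of whether these rates can be attained in polynomial time with an exponent independent of $m$ and $d$.

## Appendix A. Proofs for Information-based Complexity

### A.1 Deterministic Evaluation Points

**Proof of Lemma 3.** The claim is trivial if $k<m$. Otherwise, $\mathcal X$ is covered by the cubes $K=z+[0,m/k]^d$ with $z\in G_k$ and $K\subseteq\mathcal X$. Fix one, and put $M_j=\max_{|\alpha|=j}\max_K|\partial_\alpha u|$.

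For $|\alpha|<m$, the forward difference $\Delta^\alpha u(z)$ with step $1/k$ involves only points of $G_k$, so it is zero. By $|\alpha|$ applications of the mean value theorem, it equals $k^{-|\alpha|}\partial_\alpha u(\xi)$ for some $\xi\in K$. Thus $\partial_\alpha u$ has a zero in $K$. Since $K$ has $\ell_1$-diameter $dm/k$, we get $M_j\le(dm/k)M_{j+1}$ for $j<m$. Hence $M_0\le(dm/k)^mM_m$. ∎

**Proof of Lemma 4.** Fix a $C^\infty$ probability density $\theta$ on $\mathbb R$ supported in $[-1,1]$. Let $\Lambda=\max_{0\le j\le m}\|\theta^{(j)}\|_{L^1}\ge1$ and $\kappa=\Lambda^{-m}$. Define
$$\rho(y)=\prod_{i=1}^d\frac{\theta(y_i/h)}h,\qquad A=\{y\in\mathbb R^d:\operatorname{dist}(y,E)>h\},\qquad f=\kappa Bh^m\,(\mathbf 1_A*\rho).$$
The cube $x+[-h,h]^d$ misses $A$ if $x\in E$, and lies in $A$ if $\operatorname{dist}(x,E)>2h$. This gives the stated values of $f$ and its derivatives. For $|\alpha|\le m$,
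$$|\partial_\alpha f|\le\kappa Bh^m\|\partial_\alpha\rho\|_{L^1}\le\kappa Bh^m(\Lambda/h)^{|\alpha|}\le B,$$
so the restriction of $f$ to $\mathcal X$ lies in $\mathcal F$. ∎

**Proof of Lemma 5.** Jensen's inequality gives $L_f\ge\int f$. On $H$ we have $p_f=e^{-L_f}$ and $p_0=1$, which gives the sup-log bound. It also shows that every bounded measurable $\varphi$ vanishing outside $H$ satisfies
$$\int\varphi\,dP_0-\int\varphi\,dP_f=(1-e^{-L_f})\int_{\mathcal X}\varphi(x)\,dx.\tag{1}$$
For $D_{\rm TV}$, take $\varphi=\mathbf 1_H$, whose integral is $1/2$. For $W_1$, take $\varphi(x)=\max\{x_1-1/2,0\}$, whose integral is $1/8$. This function is 1-Lipschitz, so the left side of (1) is at most $\mathbb E\|X-Y\|_2$ for every coupling $(X,Y)$ of $P_0$ and $P_f$. ∎

**Proof of Theorem 6.** It suffices to bound $e_n$ from above and $e_n^{\rm ad}$ from below.

**Step 1: Upper bounds.** Evaluate $f$ on $G_k$, where $k=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$. Choose, as a function of the observed values, any $g\in\mathcal F$ having these values, and return $L_g$ or $P_g$. Lemma 3 gives
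$$\|f-g\|_\infty\le\varepsilon:=2(2dm)^mr .$$
Integrating $e^{-\varepsilon}e^g\le e^f\le e^\varepsilon e^g$, we obtain
$$|L_f-L_g|\le\varepsilon,\qquad\text{and hence}\qquad\|\log(p_f/p_g)\|_\infty\le2\varepsilon.\tag{2}$$
In particular, $P_f=e^{-2\varepsilon}P_g+(1-e^{-2\varepsilon})R$ for some distribution $R$. So $P_f$ and $P_g$ have a coupling with $\Pr(X\ne Y)\le1-e^{-2\varepsilon}\le\min\{1,2\varepsilon\}$. This bounds both $D_{\rm TV}(P_f,P_g)$ and $W_1(P_f,P_g)/\sqrt d$.

**Step 2: Lower bounds.** Run an adaptive algorithm on the zero function, and let $E$ consist of $H$ and the $n$ queried points. Take $f$ from Lemma 4 with $h=n^{-1/d}/24$. The points of $\mathcal X$ within distance $2h$ of $E$ have volume at most
$$\tfrac12+2h+n(4h)^d\le\tfrac12+\tfrac1{12}+\tfrac16=\tfrac34 .$$
Therefore $\int f\ge\kappa Bh^m/4=cr$, where $c=\kappa/(4\cdot24^m)$.

Since $f$ vanishes at the queried points, the algorithm makes the same queries and returns the same output on $f$ as on $0$. On one of these two inputs, its error is at least half the distance between the two targets. By Lemma 5, this error is at least $cr/2$ for $D_{\rm abs}$ and $D_{\text{sup-log}}$. For $D_{\rm TV}$ and $W_1$, it is at least $(1-e^{-cr})/16\ge\min\{1,cr\}/32$. ∎

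### A.2 Stochastic Evaluation Points

**Proof of Theorem 7.**

**Step 1: Upper bounds.** The bounds $O(r)$ follow from Theorem 6. For the others, use $\lfloor n/2\rfloor$ evaluations as above to find $g$ with $\|f-g\|_\infty\le\varepsilon:=Cr/2$, taking $g=0$ if $n=1$. Draw $s=\lceil n/2\rceil$ independent points $X_i\sim P_g$, and put $V_i=e^{(f-g)(X_i)}\in[e^{-\varepsilon},e^\varepsilon]$.

For (a), each $V_i$ has mean $e^{L_f-L_g}$ and standard deviation at most $e^\varepsilon-e^{-\varepsilon}\le2\varepsilon e^\varepsilon$. The logarithm is $e^\varepsilon$-Lipschitz on $[e^{-\varepsilon},\infty)$. Thus $L_g+\log(s^{-1}\sum_iV_i)$ has expected error at most $2\varepsilon e^{2\varepsilon}s^{-1/2}$.

For (b), suppose $2\varepsilon\le1$. Accept $X_i$ with probability $e^{-\varepsilon}V_i\in[e^{-2\varepsilon},1]$. Return the first accepted point, or a fresh sample from $P_g$ if there is none. An accepted point has density proportional to $p_ge^{f-g}$, so the output law is $(1-q)P_f+qP_g$, with failure probability $q\le(2\varepsilon)^s$. With $t=p_g/p_f$, concavity of the logarithm and (2) give
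$$-2\varepsilon q\le q\log t\le\log(1-q+qt)\le q(t-1)\le4\varepsilon q .$$
The sup-log error is therefore at most $2(Cr)^{n/2+1}$.

**Step 2: A rarely visited cell.** Let $N=64\lceil n^{1/d}\rceil\le128n^{1/d}$. The left half of $\mathcal X$ contains $M=N^d/2\ge32n$ disjoint open grid cells of side $1/N$. For each cell $K$, let $f_K$ be the function constructed in Lemma 4 with $E=\mathbb R^d\setminus K$ and $h=1/(8N)$. It equals $a:=\kappa B(8N)^{-m}=\Theta(r)$ on a cube of side $1/(2N)$, so
$$L_{f_K}\ge\max\{0,\ a-d\log(2N)\}.\tag{3}$$
Run a stochastic algorithm on $0$. Its queries, together with its output if it is a sampler, form at most $2n$ points. Hence some cell $K$ contains one of these points with probability at most $2n/M\le1/16$. Outside this event, the runs on $0$ and on $f:=f_K$ coincide.

**Step 3: Log-partition lower bound.** The expected errors on $0$ and $f$ sum to at least $\frac{15}{16}L_f$. For (c), it thus suffices to show $L_f\ge a-d\log(1+3B)$. This follows from (3) if $2N\le1+3B$. Otherwise $B<N$, so $a\le B/N\le\min\{1,B\}\le\log(1+3B)$, and it follows from $L_f\ge0$.

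**Step 4: Sampling lower bounds.** Since $d\log(2N)\le\log n+d\log256$, the hypothesis of (d) and (3) give $L_f\ge\max\{1,a/2\}$ for large $C$. Let $Q_0,Q_f$ be the output laws. We have
$$Q_f(\mathcal X\setminus K)\ge\tfrac{15}{16},\qquad P_f(\mathcal X\setminus K)\le e^{-L_f}.$$
Thus $D_{\text{sup-log}}(P_f,Q_f)\ge L_f-\log\frac{16}{15}\ge a/4$ and $D_{\rm TV}(P_f,Q_f)\ge\frac{15}{16}-e^{-1}>\frac12$.

The function $\varphi(x)=\max\{x_1-1/2,0\}$ takes values in $[0,1/2]$, so its means under $Q_0$ and $Q_f$ differ by at most $1/32$. By (1),
$$W_1(P_0,Q_0)+W_1(P_f,Q_f)\ge\frac{1-e^{-1}}8-\frac1{32}>\frac1{32}.$$
This proves (d). ∎

**Proof of Proposition 8.**

**Step 1: Reduction to counting.** Keep the $M$ cells and the functions $f_K$ from the previous proof. These functions are translates of each other, and each vanishes with its derivatives outside its cell. For any set $J$ of cells, $f_J=\sum_{K\in J}f_K$ therefore lies in $\mathcal F$, and
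$$L_{f_J}=\log\Big(1+\frac{w|J|}M\Big),\qquad w:=M\int_{\mathcal X}(e^{f_K}-1)\ge2^{-d-1}a .$$
By the mean value theorem,
$$|L_{f_J}-L_{f_{J'}}|\ge\frac{w}{(1+w)M}\,\big||J|-|J'|\big|.\tag{4}$$

**Step 2: Resampling the unvisited cells.** Fix the seed of the algorithm, and include each cell in $J$ independently with probability $1/2$. Each query depends on the membership of at most one cell. Condition on the visited cells and their memberships. The memberships of the remaining $t\ge M/2$ cells are then still independent fair bits. Redraw them to obtain $J'$, which has the same law as $J$ and produces the same output.

Conditionally, $T=|J|-|J'|$ is a sum of $t$ independent differences of fair bits. So $\mathbb ET^2=t/2$ and $\mathbb ET^4\le3t^2/4$, and Hölder's inequality gives
$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\sqrt{t/6}\ge\sqrt{M/12}.$$
By (4) and the triangle inequality, the error averaged over $J$ is at least
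$$\frac{w}{2(1+w)\sqrt{12M}}\ge\Omega(\min\{1,r\}\,n^{-1/2}),$$
since $w\ge\Omega(r)$ and $M\le128^dn$. Averaging over the seed shows that some fixed $J$ has at least this expected error. For $r\le1$, Theorem 7(a) gives the matching upper bound. ∎
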